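# THE EXACT EXPONENT IN THE A PRIORI ESTIMATE FOR SYMMETRIC FICTITIOUS PLAY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** For a game with a skew-symmetric matrix, the fictitious play of Brown [1] and Robinson [2] can be arranged so that both players always make the same choice. Shapiro [3] showed that for a matrix of order $m$ the error of this symmetric scheme after $n$ steps is at most of order $n^{-1/(m-1)}$. His estimate is a priori: one constant serves for all matrices with entries in $[-1,1]$, all initial vectors with largest component zero, and all ways of breaking ties. He left open whether the exponent can be improved, and we know of no published improvement valid for all such matrices.

The rate $n^{-1/2}$ conjectured by Karlin [4] holds for the symmetric scheme in generalized rock-paper-scissors games [6], but fails in general. Daskalakis and Pan [5] obtained the rate $n^{-1/k}$ for the unsymmetric scheme on the identity matrix of order $k$, by choosing among ties. Wang [7] found a symmetric game of order 10 with rate $n^{-1/3}$ and no ties after the first step. Abernethy, Lazarsfeld and Wibisono [8] obtained $n^{-1/k}$ in the same sense with order $(k+1)^2-5$, and remark that $(k+1)^2-9$ suffices for $k\ge3$. These results leave the exponent for the symmetric scheme between $1/(m-1)$ and about $1/\sqrt m$.

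We shall show that for every $m\ge3$ the best a priori exponent is $1/\lceil m/2\rceil$, whatever rule is used to break ties. Put $k=\lceil m/2\rceil$. For each $n$ we construct a game and an initial vector, both depending on $n$, for which no tie ever occurs and the error at step $n$ is at least $cn^{-1/k}$ (Theorem 3.1). We then prove the a priori upper bound $Cn^{-1/k}$ for odd $m$, and the same bound multiplied by a power of $\log n$ for even $m$ (Theorem 4.1). Finally, if ties may be broken as we please, a single game started from the zero vector has the rate $n^{-1/k}$ (Theorem 5.1).

**2. The symmetric scheme, and two lemmas.** Let $A=(a_{ij})$ be skew-symmetric of order $m\ge3$, with columns $C_i$. A *run* is a sequence of vectors such that

$$U(t+1)=U(t)+C_{i(t)},\qquad U_{i(t)}(t)=\max U(t).\tag{2.1}$$

This is the scheme of [3, §4], written for $U=-V$. We say that the strategy $i(t)$ is *played* at step $t$. The run is *without ties* if the maximum is always attained in just one component. When $U(0)=0$, the error $\max U(n)/n$ is the most that an opponent can win against the empirical mixture of the first $n$ plays.

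Let $G_m(n)$ be the supremum of $\max U(n)-\max U(0)$ over all runs of all such matrices with $|a_{ij}|\le1$. Let $G_m^*(n)$ be the same supremum over runs without ties. Under any rule for breaking ties, the best a priori bound for the error lies between $G_m^*(n)/n$ and $G_m(n)/n$.

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $m$. The vector of ones is $\mathbf 1$, and $|y|$ is the sum of the components of a vector $y\ge0$. The *deficit* of strategy $i$ is

$$w_i(t)=\max U(t)-U_i(t).$$

For an interval $I=[s,t)$ of steps, let $x_i(I)$ be the number of plays of $i$ in $I$, and put

$$\tau_i(I)=|I|-x_i(I),\qquad g(I)=\max U(t)-\max U(s).$$

We call $x(I)$ the *count vector* and $g(I)$ the *gain* of $I$.

**Lemma 2.1.** *Suppose that $|a_{ij}|\le1$. Let $I=[s,t)$, and let $j,l$ be any strategies.*

(i) *The gain of a step lies in $[0,1]$, and a step with positive gain is followed by a play of a different strategy. In one step a deficit rises by at most 2 and falls by at most 1.*

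(ii) *$g(I)\le1+2\tau_j(I)$. If $j$ is played in $I$, then $w_j(s)\le\tau_j(I)$.*

(iii) $\sum_ix_i(I)w_i(t)=\sum_ix_i(I)w_i(s)+|I|\,g(I)$.

(iv) $|w_l(t)-w_l(s)+a_{lj}x_j(I)|\le1+3\tau_j(I)$.

(v) *If $w_l(s)=w_l(t)=0$, then $w_l(r)\le1+3\tau_j(I)$ for $s\le r\le t$.*

Proof: Since $a_{ii}=0$, the component being played does not move, and (i) follows. Apart from the last step of $I$, a step with positive gain either is counted by $\tau_j(I)$ or immediately precedes one that is. Also, $w_j$ must fall to zero before $j$ is played. This gives (ii). Next,

$$w_l(t)-w_l(s)=g(I)-\sum_ia_{li}x_i(I).$$

Multiplying by $x_l(I)$ and summing over $l$ gives (iii), by skew-symmetry. The same formula and (ii) give (iv). For (v), apply (iv) to $[s,r)$ if $a_{lj}\ge0$, and to $[r,t)$ otherwise. ∎

The second lemma selects a subinterval in which one strategy is absent and a second one starts from behind.

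**Lemma 2.2.** *Let $K$ be an interval with $g(K)>0$. To each $r\in K$ assign a strategy $f(r)$ with $w_{f(r)}(r)>0$. Let $J(r)$ be the largest subinterval of $K$ that contains $r$ and no play of $f(r)$. Then for some $r\in K$ the interval $J=J(r)=[s',t')$ has the following properties.*

(a) *$g(J)>0$, and $x_i(J)/g(J)\lesssim x_i(K)/g(K)$ for all $i$.*

(b) *If $J$ contains the first or the last step of $K$, then $g(J)\gtrsim g(K)$.*

(c) *If $J$ does not contain the first step of $K$, then $f(r)$ is played at step $s'-1$, and $f(s'-1)$ is played in $J$.*

Proof: Consider the distinct intervals $J(r)$ that are maximal under inclusion. They cover $K$, and no step lies in more than $m$ of them. Give such an interval $J$ the weight $\sum_ix_i(J)/x_i(K)$, summed over the strategies played in $K$, and add 1 if $J$ contains an end of $K$. The weights are positive and total at most $m(m+2)$, while the ratios $g(J)/g(K)$ total at least 1. For some $J$, therefore, the ratio is at least the weight divided by $m(m+2)$. This gives (a) and (b).

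The first assertion of (c) follows from the definition of $J(r)$. If the second failed, $J(s'-1)$ would properly contain $J$. ∎

**3. Construction of slow runs without ties.** We begin with the lower estimate.

**Theorem 3.1.** *Let $m\ge3$ and $k=\lceil m/2\rceil$. Then for all $n\ge1$,*

$$G_m^*(n)\gtrsim n^{1-1/k}.$$

*The matrix and the initial vector used to obtain this bound depend on $n$.*

As in [7] and [8], we replay overlapping portions of the run of a smaller game, and use new strategies to restore its position in between. In [8] the portions contain more and more blocks of the smaller run, and the passage from $k$ to $k+1$ takes $2k+3$ new strategies. Here every portion contains the same number $L$ of blocks. The displacement to be undone is then always the same vector, and two new strategies suffice.

A *block* is a finite sequence of plays, and $i^h$ denotes a *string* of $h$ plays of $i$. Implied constants do not depend on $L$.

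**Lemma 3.1.** *Let $k\ge2$ and $L\ge2$ be integers, and put $m=2k-1$, $\lambda=9(3L)^{k-2}$. There exist a skew-symmetric matrix $A$ of order $m$ with $|a_{ij}|\le1$, a number $g$, vectors $p,q,\omega\ge0$, and blocks $\mathcal B_0,\mathcal B_1,\dots$ with the following properties.*

(a) *$\mathcal B_j$ has count vector $q+jp$, where $|p|=\lambda$ and $|q|\lesssim L\lambda$. It begins with strategy 1. It ends with a string of plays of $m-1$ followed by a string of plays of $m$, each of length at least $j\lambda/3$.*

(b) *$Ap=0$ and $Aq=g\mathbf 1-\omega$, where*

$$L^{k-2}\le g\le\lambda/9,\qquad \omega_1=0,\qquad \max\omega\le\lambda/3,\qquad \omega_{m-1}\gtrsim\lambda.$$

(c) *For every $\varepsilon>0$ there is an initial vector from which the scheme plays $\mathcal B_0\mathcal B_1\cdots$ without ties, and the last string of each block has gain at most $\varepsilon$.*

Since strategy 1 leads at the start of every block and $\omega_1=0$, each block has gain exactly $g$.

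Proof: For $k=2$ take rock-paper-scissors,

$$a_{21}=a_{32}=a_{13}=1,\tag{3.1}$$

and let $\mathcal B_j=1^{3j+1}2^{3j+2}3^{3j+3}$. For $\varepsilon<1/2$ these strings are the forced plays in

$$(0,\ \varepsilon-3j-1,\ -\varepsilon)\to(0,\ \varepsilon,\ -\varepsilon-3j-1)\to(-3j-2,\ \varepsilon,\ 1-\varepsilon)\to(1,\ \varepsilon-3j-3,\ 1-\varepsilon).$$

The last vector is $\mathbf 1$ plus the first with $j+1$ in place of $j$. Thus the lemma holds with $g=1$ and $\omega=(0,3,0)$.

Now assume the lemma for $k$. Primes will denote the objects for $k+1$. Put

$$E=\frac{L\lambda-3}{3L-1},\qquad D=LE+1,\qquad M=(L-1)E+1=L\lambda-2D.$$

These are integers, because $L\lambda=3(3L)^{k-1}$, and we have $\lambda/3\le E\le\lambda$. Define

$$c=\frac gE,\qquad g'=Lg+c=cD,\qquad v=\frac{(L-1)\omega+c\mathbf 1}{M},\qquad 
A'=\begin{pmatrix}A&-v&v\\ v^T&0&-c\\ -v^T&c&0\end{pmatrix}.$$

From (b) we obtain

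$$1\lesssim c\le\tfrac13,\qquad \frac1{L\lambda}\lesssim v_i\le1,\qquad v_{m-1}\gtrsim1.\tag{3.2}$$

In particular, the entries of $A'$ lie in $[-1,1]$.

Discard the first $CL$ old blocks and renumber the rest, where $C$ is a large integer depending only on $k$. This preserves (a), (b) and (c), and the last two strings of each block now have length at least $CL\lambda/3$. By (3.2) we can choose $C$ so that the sum of $v_{i(t)}$ over the last string is at least 3, and the sum over the preceding string is at least $g+1$.

Take any $\varepsilon$ with $0<\varepsilon<\frac12\min v$. Since $v_1=c/M$, we have $2\varepsilon<c$. Consider the old run supplied by (c). If a nonempty terminal segment of a block has count vector $y$ and gain $\gamma$, then

$$v\cdot y>\gamma+\varepsilon.\tag{3.3}$$

Indeed, if the segment lies in the last string, then $\gamma\le\varepsilon$ and $v\cdot y>2\varepsilon$. If it begins in the preceding string, then $\gamma\le1+\varepsilon$ by Lemma 2.1(i), and $v\cdot y\ge3$. Otherwise $\gamma\le g$ and $v\cdot y\ge g+1$. By addition, (3.3) also holds for terminal segments of several consecutive blocks.

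Let $y_j$ be the count vector of $\mathcal B_j\cdots\mathcal B_{j+L-1}$, and let $T_j=|y_j|=T_0+jL\lambda$. Since $Ay_j=L(g\mathbf 1-\omega)$ and $y_j\cdot Ay_j=0$, we have $\omega\cdot y_j=gT_j$. Hence

$$v\cdot y_j=\frac{(L-1)g+c}{M}\,T_j=cT_j.\tag{3.4}$$

The new blocks are

$$\mathcal B'_j=\mathcal B_j\cdots\mathcal B_{j+L-1}\;(m+1)^{T_j+D}\;(m+2)^{T_{j+1}-D}.$$

The last string is longer than the preceding one by exactly $M$.

Let $Z$ be the old initial vector, normalized so that $\max Z=0$, and put $Z_j=Z-j\omega$. The old run stands at $Z_j+jg\mathbf 1$ when $\mathcal B_j$ begins, so $\max Z_j=0$. Starting from the first line of the following table, the plays of $\mathcal B'_j$ produce the other lines. Here we use (3.4) and $Mv=(L-1)\omega+c\mathbf 1$.

| | old components | component $m+1$ | component $m+2$ |
|---|---|---|---|
| at the start | $Z_j$ | $Lg+\varepsilon-cT_j$ | $-\varepsilon$ |
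| after the old blocks | $Z_{j+L}+Lg\mathbf 1$ | $Lg+\varepsilon$ | $-\varepsilon-cT_j$ |
| after the plays of $m+1$ | $Z_{j+L}+Lg\mathbf 1-(T_j+D)v$ | $Lg+\varepsilon$ | $g'-\varepsilon$ |
| after the plays of $m+2$ | $Z_{j+1}+g'\mathbf 1$ | $g'+Lg+\varepsilon-cT_{j+1}$ | $g'-\varepsilon$ |

We check that every one of these plays is forced.

During the old blocks, let $y$ and $\gamma$ be the count vector and gain of the part of them still to be played. The largest old component is $Lg-\gamma\ge0$. Component $m+1$ equals $Lg+\varepsilon-v\cdot y$, which is smaller by (3.3), and component $m+2$ is negative.

At the second line, $m+1$ is the sole leader. While it is played, the old components decrease and component $m+2$ rises by $c$ at each step. The latter equals $Lg-\varepsilon$ before the last of these plays, and $g'-\varepsilon>Lg+\varepsilon$ after it.

While $m+2$ is played, component $m+1$ decreases and the old components increase. Before the last of these plays the old components are at most $g'-\min v<g'-\varepsilon$. The gain of this string is $\varepsilon$.

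The last line of the table is $g'\mathbf 1$ plus the first line for $j+1$. Starting from the first line for $j=0$, we therefore obtain (c). The change over each new block is $g'\mathbf 1-\omega'$, where $\omega'=(\omega,\,cL\lambda,\,0)$. Moreover,

$$p'=(Lp,\,L\lambda,\,L\lambda),\qquad \lambda'=3L\lambda,\qquad |q'|=2T_0+T_1\lesssim L^2\lambda,\qquad Lg\le g'\le3Lg.$$

These facts and (3.2) give (a) and (b) for $k+1$. ∎

Proof of Theorem 3.1: Let $m=2k-1$. The first $L$ blocks of Lemma 3.1 have gain $Lg\ge L^{k-1}$, and their total length is at most $L|q|+L^2\lambda\le C_kL^k$. Taking $L=\lfloor(n/C_k)^{1/k}\rfloor$ proves the theorem for $n\ge2^kC_k$.

A run can be extended to any larger order by adjoining zero rows and columns, with initial components below the maximum. This disposes of even $m$. It also disposes of small $n$, since the run of (3.1) from $(0,-\frac13,-\frac23)$ has no ties and gains $\frac23$ in its first step. ∎

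Since no ties occur, the first $n$ plays are unchanged by sufficiently small perturbations of the matrix and the initial vector. For each $n$, the lower bound thus holds on an open set of data.

**4. Estimation of the gain from above.** We now show that the exponent in Theorem 3.1 is the true one. Throughout this section $|a_{ij}|\le1$.

**Theorem 4.1.** *Let $m\ge3$, $k=\lceil m/2\rceil$ and $n\ge2$. There is a constant $C$, depending only on $m$, such that*

$$G_m(n)\le Cn^{1-1/k}\quad(m\text{ odd}),\qquad\qquad G_m(n)\le Cn^{1-1/k}(\log n)^C\quad(m\text{ even}).$$

As in [2] and [3], we pass to a subinterval in which some strategy is too far behind to be played. In Shapiro's argument each such passage costs a factor of about $n/g$, where $g$ is the gain. Our additional observation is that when this strategy was last played, Lemma 2.1(iii) forced a second strategy to be far behind. We arrange the induction so that a strategy which starts far behind costs nothing. Each factor $n/g$ then accounts for two strategies.

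**Lemma 4.1.** *Let $I=[s,t)$, let $j$ be a strategy, and let $0<g\le g(I)$. For $i\ne j$ let $b_i\ge1$ satisfy $x_i(I)\le b_ig$. Put $B=\max_{i\ne j}b_i$ and $\Pi=\prod_{i\ne j}b_i$. If $W\le w_j(s)+g$ and $W\le gB$, then*

$$gW\lesssim\Pi.$$

Proof: Let $d$ be the number of strategies that are played in $I$ or are equal to $j$. We prove $gW\le C_d\Pi$, with $C_d$ increasing in $d$, by induction on $d$ and, for fixed $d$, on $|I|$. Implied constants may involve $C_{d-1}$ but not $C_d$.

Since $gW\le g^2\Pi$, we may suppose that $g$ exceeds a large constant depending on $m$. This covers $d=1$, where $g\le1$. By increasing $W$ and shortening $I$, we may also suppose that $W\ge g$ and $g(I)<g+1$. Put $\rho=gB/W\ge1$. The assertion then reads

$$g^2B\lesssim\rho\Pi.\tag{4.1}$$

The hypothesis for smaller $d$ will be used in the following form. Suppose that fewer than $d$ strategies are played in $J=[s',t')$, and that $g(J)>0$. Let $o$ be any strategy, and suppose that $x_i(J)\lesssim b'_i\,g(J)$ and $b_i'\ge1$ for $i\ne o$. Then

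$$g(J)^2\lesssim\prod_{i\ne o}b'_i,\tag{4.2}$$

and, if $o$ is played in $J$,

$$g(J)\,w_o(s')\lesssim\prod_{i\ne o}b'_i.\tag{4.3}$$

Indeed, if $o$ is played, apply the lemma with $o$ for $j$ and constant multiples of the $b_i'$. For (4.3), the condition $W\le gB$ is supplied by Lemma 2.1(ii). If $o$ is not played, (4.2) follows from its version for a played strategy, with $b_o'=1$. We shall always take $b'_i=1$ for a strategy known to be absent from $J$.

*Step 1: the first part of the interval.* Let $r_0$ and $r_1$ be the first times at which the gain since $s$ reaches $g/3$ and $2g/3$. They divide $I$ into three parts, each with gain at least $g/4$. Put $I_0=[s,r_0)$ and $\tau=\tau_j(I_0)$.

If $j$ is not played in $I_0$, apply (4.2) to $I_0$, choosing $o\neq j$ with $b_o=B$. This gives $g^2\lesssim\Pi/B$, and hence (4.1).

Otherwise Lemma 2.1(ii) gives $g\le8\tau$ and $W\le9\tau$. The lemma applies to the shorter interval $I_0$, with $g/3$, $W/3$ and $3\min(b_i,9\tau/g)$ in place of $g$, $W$ and $b_i$. It gives

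$$gW\le3^{m+4}\,\frac{\tau}{gB}\,C_d\Pi.$$

This finishes the proof if $\tau\le3^{-m-4}gB$. We may therefore assume that $\tau\gtrsim gB$.

*Step 2: a strategy that is far behind.* For $r_0\le r<r_1$ put

$$u(r)=1+\frac{x_j([s,r+1))}{\rho g}.$$

By Lemma 2.1(iii),

$$\sum_ix_i([s,r))\,w_i(r)\ \ge\ x_j([s,r))\Big(w_j(s)+\frac g3\Big)+\frac{\tau g}3\ \gtrsim\ u(r)\,g^2B.$$

Let $f(r)$ be the index of a largest term on the left. The strategy $l=f(r)$ is played in $[s,r)$, and

$$w_l(r)\gtrsim\frac{u(r)\,gB}{b_l}\quad\text{if }l\ne j,\qquad\qquad w_l(r)\gtrsim W\quad\text{if }l=j.\tag{4.4}$$

In both cases $w_l(r)\gtrsim g$, so $w_l(r)\ge8$ because $g$ is large.

For $l\ne j$ put $B_l=\max_{i\ne j,l}b_i$ and $b_l^*=b_lB_l/B$. We claim that we may assume

$$u(r)\lesssim b_l^*\qquad\text{whenever }l=f(r)\ne j.\tag{4.5}$$

If $l$ is played again in $I$ after step $r$, apply Lemma 2.1(v) between its two plays nearest to $r$ on either side. This gives $w_l(r)\lesssim gB_l$, and (4.5) follows from (4.4).

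If $l$ is not played again, Lemma 2.1(iv), applied from its last play, gives $w_l(r)\lesssim gB_l+x_j([s,r))$. When the first term is the larger, (4.5) follows as before. When the second is the larger, (4.4) and $x_j([s,r))\le u(r)\rho g$ give $B\lesssim\rho b_l$. In that event (4.2), applied to $[r_1,t)$ with $o=j$, gives $g^2\lesssim\Pi/b_l$, and (4.1) is proved. This establishes the claim.

*Step 3: the choice of a subinterval.* For $u=1,2,4,\dots$ let $K_u$ be the interval of steps $r\in[r_0,r_1)$ with $u\le u(r)<2u$. Every nonempty $K_u$ except the first begins with a play of $j$. Give each nonempty $K_u$ the weight

$$\frac1u+\sum_{i\ne j}\left[\min\Big(\frac u{b_i^*},\frac{b_i^*}u\Big)^{1/3}+\frac{x_i(K_u)}{gb_i}\right],$$

and add 1 for the first. Summing geometric series shows that the total weight is $\lesssim1$. We can therefore choose $K=K_u$ so that $\psi=g(K)/g$ is at least a constant times its weight. Note that $\psi\le1$ and $x_j(K)\le2u\rho g$.

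Apply Lemma 2.2 to $K$, obtaining $r$ and $J=[s',t')$. Put $l=f(r)$ and $\phi=g(J)/g$. Then

$$x_i(J)\lesssim b_i\,g(J)\quad(i\ne j),\qquad\qquad x_j(J)\lesssim\frac{u\rho}{\psi}\,g(J).\tag{4.6}$$

Since $l$ is played in $I$ but not in $J$, we may use (4.2) and (4.3) for $J$.

*Step 4: conclusion.* Suppose first that $l\ne j$ and that $J$ contains an end of $K$. Then $\phi\gtrsim\psi$, and (4.5) and the choice of $K$ give $\psi^3\gtrsim u/b_l^*$. Choose $o\ne j,l$ with $b_o=B_l$. By (4.2),

$$\psi^2g^2\lesssim\frac{u\rho}{\psi}\cdot\frac{\Pi}{b_lB_l}=\frac{u}{\psi b_l^*}\cdot\frac{\rho\Pi}B,$$

and (4.1) follows.

Suppose next that $l=j$ and that $J$ contains the first step of $K$. Then $K$ is the first nonempty $K_u$, so $\phi\gtrsim\psi\gtrsim1$. With $b_o=B$, (4.2) gives $g^2\lesssim\Pi/B$, which suffices.

In the remaining cases $l$ is played at step $s'-1$, and $l'=f(s'-1)$ is played in $J$. Moreover,

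$$w_l(r)\le4+3\tau_j(J).$$

For $l=j$ this follows from Lemma 2.1(iv). For $l\ne j$ it follows from Lemma 2.1(v), since $l$ is then also played at step $t'$. As $w_l(r)\ge8$ and $\tau_j(J)\lesssim\phi gB$, we obtain from (4.4)

$$\phi\gtrsim u/b_l\quad\text{if }l\ne j,\qquad\qquad\phi\gtrsim1/\rho\quad\text{if }l=j.\tag{4.7}$$

Now apply (4.3) with $o=l'$, using (4.4) to estimate $w_{l'}(s')\ge\frac12w_{l'}(s'-1)$. We find

$$\begin{aligned}
\phi g\cdot\frac{gB}{b_{l'}}&\lesssim\frac{\Pi}{b_{l'}}&&\text{if }l=j,\\
\phi g\cdot W&\lesssim\frac{\Pi}{b_l}&&\text{if }l'=j,\\
\phi g\cdot\frac{ugB}{b_{l'}}&\lesssim\frac{u\rho}{\psi}\cdot\frac{\Pi}{b_lb_{l'}}&&\text{otherwise.}
\end{aligned}$$

Each of these implies (4.1) by (4.7). In the last case we also use $\psi\gtrsim1/u$. ∎

Taking $W=g$ and all $b_i=n/g$ in this lemma gives the exponent $2/(m+1)$, which suffices for odd $m$. For even $m$ we need a version that keeps track of parity. Write $X\lessapprox Y$ if $X\le C(\log n)^CY$ with $C$ depending only on $m$.

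**Lemma 4.2.** *Let $I=[s,t)$, with $|I|\le n$, $0<g\le g(I)$ and $|I|\le gB$. Suppose that the strategies played in $I$ lie in the union of disjoint sets $\mathcal E$ and $\mathcal F$, where $|\mathcal E|\le2h+2$ for an integer $h$ with $0\le h\le m$. For $i\in\mathcal F$ let $b_i\ge1$ satisfy $x_i(I)\le b_ig$, except that for at most one $j\in\mathcal F$ this condition may be replaced by $w_j(s)\ge|I|/b_j$. Then*

$$g\lessapprox B^h\Pi,\qquad\text{where }\Pi=\prod_{i\in\mathcal F}b_i.$$

Proof: We use induction on the number of strategies played. Since $B\ge1$, we may suppose that $g$ is large, which covers the case of one strategy. Put $u(r)=1+x_j([s,r))/(gb_j)$, or $u(r)=1$ if there is no exceptional strategy $j$.

The part of $I$ after the gain has reached $g/2$ splits into $O(\log n)$ intervals, on each of which $r-s$ and $u(r)$ vary by a factor of at most 2. Choose one of them, $K$, with $g(K)\gtrapprox g$. Let $T$ and $u$ be the values of $r-s$ and $u(r)$ at its first step. Define

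$$\beta_i=B/u\ \ (i\in\mathcal E),\qquad\beta_i=b_i/u\ \ (i\in\mathcal F,\ i\ne j),\qquad\beta_j=b_j.$$

For $r\in K$, Lemma 2.1(iii) gives $\sum_ix_i([s,r))w_i(r)\ge ugT/2$. Each count in this sum is at most $2T$, and is also at most $2\beta_iug$. Hence some strategy $f(r)$, played in $[s,r)$, satisfies

$$w_{f(r)}(r)\gtrsim\max\big(T/\beta_{f(r)},\ ug\big).\tag{4.8}$$

Take $r$ and $J=[s',t')$ from Lemma 2.2, and put $l=f(r)$ and $\phi=g(J)/g$. Then

$$|J|\lessapprox\phi T\le B\,g(J),\qquad\qquad x_i(J)\lessapprox u\beta_i\,g(J)\quad(i\in\mathcal F).\tag{4.9}$$

Thus, up to logarithmic factors, $J$ satisfies the hypotheses with no exceptional strategy and with the product $\prod_{i\in\mathcal F}(u\beta_i)=u\Pi$. Fewer strategies are played in $J$ than in $I$. We shall modify these data so that the inductive hypothesis gives $g(J)\lessapprox\phi B^h\Pi$, which is the assertion.

Suppose that $l\in\mathcal F$. If $J$ contains the first step of $K$, then $\phi\gtrapprox1$ and $w_l(r)\le4T$. Otherwise $w_l(r)\le2|J|$. In either case (4.8) and (4.9) give $\phi\beta_l\gtrapprox1$. Deleting $l$ from $\mathcal F$ leaves the product $\Pi/\beta_l\lessapprox\phi\Pi$, as required.

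Suppose that $l\in\mathcal E$ and that $J$ contains the first step of $K$, so that $\phi\gtrapprox1$. Delete $l$, and move $j$, if it exists, into $\mathcal E$. The remaining product is at most $\Pi$, which suffices.

There remains the case in which $l\in\mathcal E$ and $J$ does not contain the first step of $K$. Then $l'=f(s'-1)$ is played in $J$, and since $g$ is large, (4.8) gives

$$|J|\ge w_{l'}(s')\gtrsim\max\big(T/\beta_{l'},\ ug\big).$$

Hence $l'$ may serve as the exceptional strategy for $J$, with the factor $|J|/w_{l'}(s')\lessapprox\phi\beta_{l'}$. There are three possibilities.

(1) If $l'\in\mathcal F$, replace its factor $u\beta_{l'}$ by this one. The product becomes $\lessapprox\phi\Pi$.

(2) If $l'\in\mathcal E$ and $h\ge1$, delete $l$ and move $l'$ into $\mathcal F$ as the exceptional strategy. Then $h$ may be lowered by 1, and the product becomes $\lessapprox u\Pi\cdot\phi B/u=\phi B\Pi$.

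(3) If $l'\in\mathcal E$ and $h=0$, then $\mathcal E=\{l,l'\}$. At least $w_{l'}(s')\gtrsim ug$ steps of $J$ precede the first play of $l'$, and all of them are plays from $\mathcal F$. By (4.9), some $i\in\mathcal F$ therefore has $\phi\beta_i\gtrapprox1$. Delete $l$ and move $i$ into $\mathcal E$. The product becomes $\Pi/\beta_i\lessapprox\phi\Pi$.

Each possibility gives the required bound. ∎

Proof of Theorem 4.1: Let $I=[0,n)$ and $g=g(I)>0$. If $m=2k-1$, Lemma 4.1 with $W=g$ and $b_i=n/g$ gives $g^2\lesssim(n/g)^{2k-2}$, that is, $g^k\lesssim n^{k-1}$. If $m=2k$, Lemma 4.2 with $\mathcal F$ empty, $h=k-1$ and $B=n/g$ gives $g^k\lessapprox n^{k-1}$. ∎

**5. The case of a fixed game.** In Section 3 the matrix depends on $n$, and the initial vector becomes large with $n$. One might hope for a better exponent when the run starts from zero and the constant may depend on the game. If all ways of breaking ties are admitted, no such improvement is possible.

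**Theorem 5.1.** *Let $m\ge3$ and $k=\lceil m/2\rceil$. There are a rational skew-symmetric matrix of order $m$ and a run from $U(0)=0$, with suitable choices at ties, such that*

$$c_1n^{-1/k}\le\frac{\max U(n)}n\le c_2n^{-1/k}$$

*for some positive constants $c_1,c_2$ and all large $n$.*

Proof: As in Section 3, it suffices to take $m=2k-1$. We use the idea of Daskalakis and Pan [5] of returning a smaller game to a complete tie and starting it afresh. Put $N_j=\binom j{k-1}$. By induction on $k$ we construct a matrix, positive integers $S,R,Q$ with $S<R$, and a run $\mathcal B_0\mathcal B_1\cdots$ from zero, in which finitely many blocks may be empty, such that:

(a) at the start of $\mathcal B_j$ every component equals $N_j$, except that component $m-1$ is smaller by $(Q/S)N_j$;

(b) $\mathcal B_j$ contains $RN_j+S(N_{j+1}-N_j)$ plays of $m-1$;

(c) in every terminal segment of a block, the number of plays of $m-1$ is at least $S$ times the gain;

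(d) the length of $\mathcal B_j$ has the exact order $j^{k-1}$ as $j\to\infty$.

The theorem follows from (a) and (d), because $\max U(n)$ is nondecreasing.

For $k=2$ use the matrix (3.1), with $\mathcal B_j=1^{3j}2^{3j+1}3^{3j+2}$ and $(S,R,Q)=(1,3,3)$. The successive vectors are

$$(j,\,-2j,\,j)\to(j,\,j,\,-2j)\to(-2j-1,\,j,\,j+1)\to(j+1,\,-2j-2,\,j+1),$$

and the only gain occurs at the last play of 2.

To pass from $k$ to $k+1$, choose an integer $\mu$ with $\mu(R-S)>Q$, and put

$$S'=\mu S,\qquad R'=\mu S+Q,\qquad Q'=\mu R,\qquad \Lambda=RS'-R'S=S(Q'-R')>0.$$

Adjoin two strategies, with

$$a_{m+1,\,m-1}=1/S,\qquad a_{m+2,\,m+1}=R/\Lambda,\qquad a_{m-1,\,m+2}=R'/\Lambda.$$

The transposed entries are the negatives of these, and the other new entries are zero. Let $N'_j=\binom jk$, so that $N'_{j+1}-N'_j=N_j$, and define

$$\mathcal B'_j=\mathcal B_0\cdots\mathcal B_{j-1}\,(m+1)^{\alpha}\,(m+2)^{\beta},\qquad \alpha=R'N'_j+S'N_j,\qquad \beta=(Q'-R')N'_{j+1}.$$

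Suppose that the new form of (a) holds at the start of $\mathcal B'_j$, and subtract $N'_j$ from all components. They then vanish, except that $U_{m+1}=-(R/S)N'_j$.

By (b), the old blocks contain $X=RN'_j+SN_j$ plays of $m-1$. They raise the old maximum to $N_j$, raise $U_{m+1}$ to $N_j$ as well, and lower $U_{m+2}$ to $-R'X/\Lambda$. By (c), $U_{m+1}$ never exceeds the old maximum on the way. These plays are therefore admissible.

Since $R\alpha-R'X=\Lambda N_j$, the $\alpha$ plays of $m+1$ raise $U_{m+2}$ exactly to $N_j$. Their only other effect is to lower $U_{m-1}$ by $\alpha/S$. Since

$$\frac{R'\beta}{\Lambda}-\frac{\alpha}{S}=\frac QS\,N_j,\qquad\qquad\frac{R\beta}{\Lambda}=\frac{Q'}{S'}\,N'_{j+1},$$

the $\beta$ plays of $m+2$ raise $U_{m-1}$ exactly to $N_j$, and lower $U_{m+1}$ by $(Q'/S')N'_{j+1}$. Thus both strings are admissible, and (a) holds for $j+1$.

Properties (b) and (d) follow from the definition of $\mathcal B'_j$. Property (c) holds because the whole gain $N_j$ precedes the $\alpha\ge S'N_j$ plays of $m+1$. ∎

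For example, with $k=3$ and $\mu=2$ the construction gives

$$\begin{pmatrix}0&-1&1&0&0\\1&0&-1&-1&5\\-1&1&0&0&0\\0&1&0&0&-3\\0&-5&0&3&0\end{pmatrix},$$

which has a run from zero with rate $n^{-1/3}$. By Theorem 4.1, five is the smallest order for which the symmetric scheme can be slower than $n^{-1/2}$ by a power of $n$.

Two questions remain. We do not know whether a logarithmic factor is needed in Theorem 4.1 when $m$ is even. Nor do we know whether, for $k\ge3$, a single game of order $2k-1$ can have one infinite run without ties whose rate is $n^{-1/k}$. The question in [8] on the dependence of the rate on the order under fixed tie-breaking is thus answered here for a priori estimates of the symmetric scheme, but not for the asymptotic rate of an individual run.
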